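# When Fractional Imputation for Unnormalized Models Is Stable: A Graph Classification and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

FINCE and FISCORE estimate unnormalized models from incomplete data by alternating imputation with noise contrastive estimation or score matching. Their local convergence depends on a spectral radius that has been controlled only for the maximum likelihood version of FINCE. We determine how large this radius can be, in the limit of infinitely many imputations.

For zero-mean Gaussian graphical models with one variable missing completely at random, we prove a dichotomy. Either the radius of FISCORE equals the missing rate for every precision matrix, or it is unbounded at every positive missing rate. The first case holds at all vertices exactly for block graphs. In the second case, there are also parameters at which the estimating equation has no $\sqrt n$-consistent root. We give the corresponding classification for one variable missing at random, and we show that the radius is unbounded in a truncated Gaussian graphical model.

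For general models with condition number $\kappa$, we prove that the critical missing rate is exactly $4\sqrt\kappa/(1+\sqrt\kappa)^2$. This holds for FINCE with data missing at random, where $\kappa$ measures the variation of its weight function. It also holds for FISCORE with smooth, strongly log-concave data missing completely at random.

## 1 INTRODUCTION

Many statistical models specify a density only up to a constant:
$$p(x;\theta)=\tilde p(x;\theta)\Big/\int\tilde p(x';\theta)\,\mu(\mathrm dx').$$
When the integral is intractable, $\theta$ can still be estimated by noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2010) or score matching (Hyvärinen, 2005). Graphical models are a major application (Forbes and Lauritzen, 2015; Lin et al., 2016).

Uehara, Matsuda and Kim (2020) extended both methods to missing data. Their algorithms, FINCE and FISCORE, impute from the current model and then solve the complete-data estimating equation. Near the true parameter, each step multiplies the error by a matrix $\Gamma=\mathcal I_3^{-1}\mathcal I_2$. Their convergence result assumes that its spectral radius $\rho$ is less than one, and their confidence intervals require that $1$ is not an eigenvalue. They verified $\rho<1$ for the version of FINCE that coincides with Monte Carlo maximum likelihood. They left FISCORE open, with experimental evidence of convergence, and gave no bound for the original NCE loss.

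In this study, we determine how far their guarantee extends. The benchmark is the EM algorithm, for which $\rho\le\varepsilon$ when each record is incomplete with probability at most $\varepsilon$.

Note that Givens et al. (2025) point to the unresolved convergence of FISCORE when introducing marginal score matching. Their method and variational NCE (Rhodes and Gutmann, 2019) optimize different objectives, so their analyses do not bound $\rho$. FINCE and FISCORE are related to the expectation-solution algorithm for estimating equations (Elashoff and Ryan, 2004). Forbes and Lauritzen (2015) showed that Gaussian score matching equals maximum likelihood when the precision matrices span a Jordan algebra, which settles complete graphs. We know of no earlier example of instability, and no sharp bound outside the cases that reduce to maximum likelihood.

We make three contributions.

- We classify the zero-mean Gaussian graphical models in which FISCORE is always stable when one variable is incompletely observed. We do so for data missing completely at random (MCAR) and for data missing at random (MAR).
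- We show that FISCORE can be unstable at any positive MCAR rate in a truncated Gaussian graphical model with four variables.
- We obtain exact critical missing rates in terms of a condition number, for FINCE under MAR and for strongly log-concave FISCORE under MCAR.

## 2 PRELIMINARY

### 2.1 Notations

Expectations refer to the true density $p_0=p(\cdot;\theta_0)$. The set of observed coordinates equals $O\subseteq\{1,\dots,d\}$ with probability $\pi_O(x_O)$. This is the MAR assumption, and MCAR means that each $\pi_O$ is constant. Sums over $O$ run over the incomplete patterns. The *missing rate* is
$$\varepsilon=\sup_x\sum_O\pi_O(x_O),$$
and we always assume $0<\varepsilon<1$. We write $P_Og=\mathrm E[g\mid x_O]$ and $Q_O=I-P_O$.

### 2.2 FINCE and FISCORE

As in the main analysis of Uehara et al. (2020), we let the number of imputations tend to infinity. The update $\theta'\mapsto\theta$ then solves $Z_n(\theta\mid\theta')=0$. If there are several solutions, we take the one near $\theta_0$.

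For FISCORE, let $c_s=\partial_s\log\tilde p$ and $v=\nabla_\theta\log\tilde p$. Then
$$Z_n(\theta\mid\theta')=\frac1n\sum_{i=1}^n\mathrm E[z(x_i;\theta)\mid x_{i,\mathrm{obs}};\theta'],\qquad z=\nabla_\theta\sum_s\left(\tfrac12c_s^2+\partial_sc_s\right).$$
On $\mathbb R_+^d$, the summand is replaced by $\frac12x_s^2c_s^2+x_s^2\partial_sc_s+2x_sc_s$ (Hyvärinen, 2007).

For FINCE, we include the log normalization constant in $\theta$ and in $\tilde p$, so that $\tilde p(\cdot;\theta_0)=p_0$. Let $y_1,\dots,y_n$ be drawn from a noise density $a$ with the same support. Put $r=\tilde p/a$ and $r_0=p_0/a$. For a generator $f\in C^3(0,\infty)$ with $f''>0$, put $h(r)=rf''(r)$. Then
$$Z_n(\theta\mid\theta')=-\frac1n\sum_{i=1}^n\mathrm E[\{h(r)v\}(x_i;\theta)\mid x_{i,\mathrm{obs}};\theta']+\frac1n\sum_{j=1}^n\{rh(r)v\}(y_j;\theta).$$
The original NCE has $h(r)=1/(1+r)$. Monte Carlo maximum likelihood has $f(r)=r\log r$ and $h=1$.

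For both methods, the estimator is a root of $Z_n(\theta\mid\theta)=0$.

### 2.3 The Role of the Spectral Radius

Each method has an operator $A$ and an associated inner product.

| Method | $Ag$ | $\langle g,g'\rangle=\mathrm E[(Ag)g']$ |
|---|---|---|
| FINCE | $h(r_0)g$ | $\mathrm E[h(r_0)gg']$ |
| FISCORE on $\mathbb R^d$ | $-\Delta g-\nabla\log p_0\cdot\nabla g$ | $\mathrm E[\nabla g\cdot\nabla g']$ |
| FISCORE on $\mathbb R^d_+$ | $-p_0^{-1}\sum_s\partial_s(x_s^2p_0\partial_sg)$ | $\sum_s\mathrm E[x_s^2\,\partial_sg\,\partial_sg']$ |

From now on, $v$ is evaluated at $\theta_0$. At $(\theta_0,\theta_0)$, the derivatives of $\mathrm EZ_n(\theta\mid\theta')$ in $\theta$ and $\theta'$ are $\mathcal I_3$ and $-\mathcal I_2$, where (Uehara et al., 2020, Section 4)
$$\mathcal I_3=\mathrm E[(Av)v^\top],\qquad \mathcal I_2=\sum_O\mathrm E[\pi_O(Av)(Q_Ov)^\top].\tag{1}$$
Let $\Gamma=\mathcal I_3^{-1}\mathcal I_2$, and let $\rho$ be its spectral radius.

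**Assumption 1.** The matrix $\mathcal I_3$ is positive definite, and derivatives can be taken under the expectations. Near $(\theta_0,\theta_0)$, the function $Z_n$ is $C^1$ and converges to its expectation uniformly in probability, together with its first derivatives. Also, $\sqrt nZ_n(\theta_0\mid\theta_0)\stackrel d\to\mathrm N(0,\mathcal J_1)$. For FISCORE, $v$ is $C^2$ in $x$, and $v$, $\nabla_xv$ and $Av$ are square integrable.

We assume this throughout. Our examples satisfy it, since they are exponential families on a finite set or with Gaussian tails and polynomially bounded statistics.

**Proposition 1.** There is a fixed neighborhood $\mathcal B$ of $\theta_0$ with the following properties.

(a) If $\rho<1$, then with probability tending to one, the iteration converges geometrically from every point of $\mathcal B$ to the same root. This root is $\sqrt n$-consistent and asymptotically normal.

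(b) If $\rho>1$, then with probability tending to one, the iteration leaves $\mathcal B$ from Lebesgue almost every starting point in $\mathcal B$.

(c) Suppose that $1$ is an eigenvalue of $\Gamma$ and, for FINCE, that $r_0$ is not constant. Then for every $C$, the probability that a root exists within distance $C/\sqrt n$ of $\theta_0$ tends to zero.

We call the method *stable* in case (a) and *unstable* in case (b). Case (c) concerns the estimator itself, so no change of solver can repair it. It is not a loss of identifiability, because the observed data retain at least a fraction $1-\varepsilon$ of the Fisher information. All proofs are in the Appendix.

## 3 GAUSSIAN GRAPHICAL MODELS

Fix a graph $G$ on $\{1,\dots,d\}$ and consider
$$\tilde p(x;K)=\exp(-x^\top Kx/2),\qquad K\succ0,\qquad K_{ij}=0\ \text{ for nonadjacent } i\ne j.\tag{2}$$
In this section, only one variable $x_m$ can be missing.

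### 3.1 MCAR Case

Call $m$ *benign* if any two neighbors of $m$ that are connected in $G-m$ are adjacent.

**Theorem 1.** Apply FISCORE to (2) on $\mathbb R^d$, with $x_m$ MCAR at any rate $\varepsilon\in(0,1)$.

(a) If $m$ is benign, then for every $K$, all eigenvalues of $\Gamma$ lie in $[0,\varepsilon]$, and $\rho=\varepsilon$.

(b) If $m$ is not benign, then every real number $\lambda\ge1$ is an eigenvalue of $\Gamma$ for some $K$.

The worst-case ratio $\rho/\varepsilon$ is therefore either $1$ or $\infty$. Taking $\lambda=1$ in (b) gives a parameter at which FISCORE has no $\sqrt n$-consistent root. At the same parameter, score matching on the complete records alone is $\sqrt n$-consistent.

A *block graph* is a graph whose maximal 2-connected subgraphs are complete. Forests are examples.

**Corollary 1.** Fix $\varepsilon\in(0,1)$. FISCORE is stable for every $K$ and every choice of a single MCAR variable if and only if $G$ is a block graph.

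**Remark 3.1 (Decomposability).** Decomposability does not imply stability. The *diamond*, which is the complete graph on four vertices minus one edge, is decomposable. Its two vertices of degree three are not benign.

### 3.2 MAR Case

The stable class is smaller under MAR. Let $G_m$ be the connected component of $m$.

**Theorem 2.** Apply FISCORE to (2) on $\mathbb R^d$, with $x_m$ MAR.

(a) If $G_m$ is complete, then $\rho\le\varepsilon$ for every $K$ and every mechanism.

(b) Suppose that $G_m$ is not complete, and that $m$ is benign and adjacent to every other vertex of $G_m$. Then $\rho\le4\varepsilon$ always holds, but $\rho>1$ for some $K$ and some mechanism.

(c) In all other cases, for every $\varepsilon\in(0,1)$ and $\lambda\ge1$, some $K$ and some mechanism of rate $\varepsilon$ make $\lambda$ an eigenvalue of $\Gamma$.

Part (a) reflects the agreement of score matching with maximum likelihood on complete graphs. Parts (b) and (c) show that this is the only case with stability under every MAR mechanism.

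### 3.3 Truncated Gaussian Graphical Model

Restricting (2) to $\mathbb R^d_+$ gives the model class used in the simulations of Uehara et al. (2020).

**Theorem 3.** Let $G$ be the diamond, and let $m$ have degree three. Apply FISCORE with non-negative score matching to (2) on $\mathbb R_+^4$, with $x_m$ MCAR at any rate $\varepsilon\in(0,1)$. Then $\sup_K\rho=\infty$.

## 4 SHARP THRESHOLDS FOR GENERAL MODELS

We now allow arbitrary parametric models and any number of missing patterns. For $\kappa\ge1$, define
$$\Lambda(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

### 4.1 FINCE

**Theorem 4.** (a) Suppose that $\sup_xh(r_0(x))\le\kappa\inf_xh(r_0(x))$. Then $\rho\le\varepsilon\Lambda(\kappa)$ under every MAR mechanism.

(b) Fix $f$, $\varepsilon$ and $0<r_-<1<r_+$. Let $\kappa$ be the ratio of the maximum of $h$ on $[r_-,r_+]$ to its minimum. Every $\lambda\in[0,\varepsilon\Lambda(\kappa)]$ is an eigenvalue of $\Gamma$ for some exponential family on six points, with $r_-\le r_0\le r_+$ and one variable MCAR at rate $\varepsilon$.

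**Corollary 2.** (a) Fix $\bar r>1$. With the original NCE loss and $r_0\le\bar r$, FINCE is stable under MAR whenever $\varepsilon<1/\Lambda(1+\bar r)$. At every larger rate, there are unstable examples and examples with no $\sqrt n$-consistent root.

(b) FINCE is stable for all models, noise densities and MAR mechanisms if and only if $f$ is a positive multiple of $r\log r$ plus an affine function.

The convergence result of Uehara et al. (2020) for $r\log r$ thus extends to no other generator without further assumptions.

### 4.2 FISCORE

**Theorem 5.** (a) Suppose that $p_0=e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $\alpha I\preceq\nabla^2U\preceq\kappa\alpha I$ for some $\alpha>0$. Then $\rho\le\varepsilon\Lambda(\kappa)$ under every MCAR mechanism.

(b) For every $\kappa$, $\varepsilon$ and $\lambda\in[0,\varepsilon\Lambda(\kappa)]$, there is a one-parameter bivariate Gaussian location family, with condition number $\kappa$ and one variable MCAR at rate $\varepsilon$, such that $\Gamma=\lambda$. If $\lambda=1$, the estimator is inconsistent: $\hat\theta-\theta_0$ converges in distribution to a nondegenerate Cauchy law.

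(c) Under MAR, $\rho$ is unbounded over models and mechanisms at every rate $\varepsilon$, even with $p_0=\mathrm N(0,I_2)$.

The bound in (a) does not depend on the dimension or the number of parameters. For example, with 30% incomplete records under MCAR, stability is guaranteed for $\kappa\le126$ and can fail for $\kappa=127$.

## 5 CONCLUSION

We have identified the Gaussian graphs on which FISCORE is always stable with one incompletely observed variable. We have also found the exact missing rates below which a condition number guarantees stability, for FINCE under MAR and for strongly log-concave FISCORE under MCAR.

Our stability results are local and concern exact conditional expectations. Global convergence remains open, as does the graph classification when several variables are MCAR.

## APPENDIX: PROOF

### A.1 Proof of Proposition 1

Let $\Phi_n$ be the update map, and fix a norm and $\eta>0$. Assumption 1 and the implicit function theorem give a closed ball $\mathcal B$ around $\theta_0$ on which, with probability tending to one, $\Phi_n$ is $C^1$ and $\|\nabla\Phi_n-\Gamma\|\le\eta$. Moreover, $\Phi_n(\theta_0)\to\theta_0$ in probability.

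(a) Choose the norm and $\eta$ so that $\|\Gamma\|+\eta<1$. With probability tending to one, $\Phi_n$ is a contraction of $\mathcal B$ into itself, and its fixed point is consistent. The matrix $\mathcal I_1=\mathcal I_3(I-\Gamma)$ is invertible, so Taylor expansion gives asymptotic normality.

(b) Split the parameter space into invariant subspaces $E_+\oplus E_-$, for the eigenvalues of modulus greater than one and at most one. Choose norms and constants $a_+>a_->1$ such that $|\Gamma u|\ge a_+|u|$ on $E_+$ and $|\Gamma u|\le a_-|u|$ on $E_-$. Use the maximum of the two norms, and take $2\eta<a_+-a_-$.

Suppose that two points of $\mathcal B$ differ by $u\ne0$ with $|u_+|\ge|u_-|$. The difference of their images satisfies the same inequality, and its $E_+$ component is larger by a factor of at least $a_+-\eta>1$. The two orbits therefore cannot both stay in $\mathcal B$. Thus the closed set of points whose orbits stay in $\mathcal B$ meets each translate of $E_+$ at most once. It is null by Fubini's theorem.

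(c) First, $\mathcal J_1$ is nonsingular. Suppose that $u^\top\mathcal J_1u=0$, and recall that every $x$ is fully observed with probability at least $1-\varepsilon$. For FISCORE, this forces $u^\top Av=0$. For FINCE, it forces both $u^\top Av$ and $r_0u^\top Av$ to be constant, so again $u^\top Av=0$. In either case $u^\top\mathcal I_3=0$, and hence $u=0$.

Now take $u\ne0$ with $u^\top\mathcal I_1=0$. Uniformly over $|\theta-\theta_0|\le C/\sqrt n$,
$$\sqrt n\,u^\top Z_n(\theta\mid\theta)=\sqrt n\,u^\top Z_n(\theta_0\mid\theta_0)+o_p(1).$$
The first term on the right has a nondegenerate normal limit. The probability of a zero therefore tends to zero. ∎

### A.2 Preparations for Gaussian Graphical Models

Let $V$ be the span of the monomials $x_i^2$ and $x_ix_j$, where $ij$ is an edge. Write $Q=I-\mathrm E[\,\cdot\mid x_{-m}]$, and let $\pi(x_{-m})$ be the probability that $x_m$ is missing. By (1), we can identify $\Gamma$ with the operator on $V$ defined by
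$$\langle g,\Gamma g'\rangle=\mathrm E[\pi(Ag)Qg'].\tag{3}$$
Additive constants play no role, because $\mathrm E[Ag]=0$.

**Induced subgraphs.** Every eigenvalue attained on an induced subgraph $H\ni m$ is attained on $G$. To see this, extend the example by independent standard normal variables. If a monomial $g$ involves an added variable $x_k$, then $Ag$ is odd in $x_k$ or equals $2x_k^2-2$. In both cases, $Ag$ is orthogonal to all functions of $x_H$. By (3), the space belonging to $H$ is invariant, and $\Gamma$ acts on it as before.

**Weights.** Rescaling $x_i$ to $x_i/\sqrt{w_i}$ preserves the model, $V$ and $Q$. In the original coordinates, it changes the inner product to
$$\langle g,g'\rangle=\sum_iw_i\,\mathrm E[\partial_ig\,\partial_ig'].$$
We may therefore use arbitrary positive weights.

**Reduction to linear forms.** Let $N$ be the set of neighbors of $m$. Put $\mathcal L=\operatorname{span}\{x_j:j\in N\cup\{m\}\}$, $D=\partial_m$ and
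$$\xi=Qx_m=x_m-\sum_{j\in N}b_jx_j,\qquad b_j=-K_{mj}/K_{mm}.$$
For $\ell=\sum_j\ell_jx_j\in\mathcal L$, define
$$q(\ell)=\xi\ell-\ell_m\xi^2/2.$$
Expanding a quadratic form in powers of $\xi$ shows that $Qg=q(Dg)$ up to a constant. Also, $Dq(\ell)=\ell$.

Let $\Pi$ be the orthogonal projection of quadratic forms onto $V$ with respect to $\langle\cdot,\cdot\rangle$. Under MCAR, $\Gamma=\varepsilon\Pi qD$. Its nonzero eigenvalues are therefore those of $\varepsilon\Gamma_0$, where $\Gamma_0=D\Pi q$ acts on $\mathcal L$. We have
$$I-\Gamma_0=D(I-\Pi)q.\tag{4}$$

**One nonadjacent pair.** Suppose that $\{1,2\}$ is the only nonadjacent pair in $N$. Put
$$W=(I-\Pi)(x_1x_2),\qquad W_{ij}=\partial_i\partial_jW.$$
The coefficient of $x_1x_2$ in $q(\ell)$ is
$$\chi(\ell)=-(b_1\ell_2+b_2\ell_1+b_1b_2\ell_m),$$
and all other monomials of $q(\ell)$ lie in $V$. By (4), $(I-\Gamma_0)\ell=\chi(\ell)DW$. Hence $\Gamma_0$ has the eigenvalue
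$$\lambda_0=1+b_1W_{2m}+b_2W_{1m}+b_1b_2W_{mm}.\tag{5}$$
This argument holds for any inner product on quadratic forms.

**Lemma 1.** Order the vertices, and give the $k$th vertex weight $t^{-k}$. As $t\to\infty$, $W$ converges to the unique element of $x_1x_2+V$ such that
$$\mathrm E[x_j\,\partial_iW]=0\quad\text{whenever } j=i \text{ or } j \text{ is a later neighbor of } i.$$

**Proof.** The normal equations are $\mathrm E[x_i\partial_iW]=0$ for each vertex, and
$$w_i\mathrm E[x_j\partial_iW]+w_j\mathrm E[x_i\partial_jW]=0$$
for each edge. After division by the larger weight, they converge to the stated system. Group the unknowns $W_{ij}$ by their earlier index. The limiting system is block triangular, and its diagonal blocks are principal submatrices of $K^{-1}$. It is nonsingular, so the solutions converge. ∎

### A.3 Proof of Theorem 1(a)

We factor $I-\Gamma_0$, on an invariant subspace containing its range, as a product of two positive semidefinite contractions.

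**Step 1: coordinates.** Allowing weights, assume that $\mathrm Ex_m^2=1$. Let $H_1,H_2,\dots$ be the components of $G-m$, and put
$$Y_k=\operatorname{span}\{x_j-\mathrm E[x_j\mid x_m]:j\in N\cap H_k\},\qquad Y=\bigoplus_kY_k.$$
By the Markov property, $Y_k$ is independent of all variables outside $H_k$. Thus $\mathcal L=\operatorname{span}(x_m)\oplus Y$, and all these summands are orthogonal in $L^2$.

Let the vector $y_k$ list an orthonormal basis of $Y_k$, and put $\beta_k=-Dy_k$. Stack these vectors into $y$ and $\beta$, and define
$$B_k=|\beta_k|^2,\qquad B=\sum_kB_k,\qquad S=1+B.$$
The entries of $y+\beta x_m$ form a basis of $\operatorname{span}\{x_j:j\in N\}$. Regressing $x_m$ on them gives $\xi=(x_m-\beta^\top y)/S$.

Let $\ell=\alpha x_m+u^\top y$, so that $\ell_m=\alpha-\beta^\top u$. Since $m$ is benign, each set $\{m\}\cup(N\cap H_k)$ is a clique. Hence $q(\ell)-F\in V$, where $F$ collects the products across components:
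$$F=-\frac1S\sum_{k\ne l}(\beta_k^\top y_k)(u_l^\top y_l)-\frac{\alpha-\beta^\top u}{2S^2}\sum_{k\ne l}(\beta_k^\top y_k)(\beta_l^\top y_l).$$
Both sums are over ordered pairs. Differentiating gives
$$DF=(Mu)^\top y+\frac\alpha{S^2}\sum_k(B-B_k)\beta_k^\top y_k,\tag{6}$$
where
$$(Mu)_k=\frac{(B-B_k)u_k-\beta_k\beta_k^\top u_k}{S}+\frac{1+B_k}{S^2}\,\beta_k\beta^\top u.\tag{7}$$

**Step 2: the projection.** Give $\mathcal L$ the inner product $w_m\mathrm E[\ell\ell']$. Then $D:V\to\mathcal L$ is a contraction, so $T=DD^*$ satisfies $0\preceq T\preceq I$.

Let $V_k$ consist of those $g\in V$ that depend only on $(x_m,x_{H_k})$ and satisfy $\mathrm E[x_mDg]=0$. Then $DV_k\subseteq Y_k$ and
$$V=\operatorname{span}(x_m^2)\oplus\bigoplus_kV_k.$$
This sum is orthogonal, because different summands share only the variable $x_m$ and have orthogonal images under $D$. It follows that $D^*Y_k\subseteq V_k$, and so $TY_k\subseteq Y_k$.

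For $i\in H_k$, we have $\partial_iF\in\bigoplus_{l\ne k}Y_l$. This is independent of $\partial_ig$ for every $g\in V$. Therefore $\langle F,g\rangle=w_m\mathrm E[DF\,Dg]$, that is, $\Pi F=D^*DF$. By (4),
$$(I-\Gamma_0)\ell=(I-T)DF.\tag{8}$$
In particular, $I-\Gamma_0$ maps $\mathcal L$ into $Y$. Its spectrum consists of $0$ and the spectrum of $(I-T)M$ on $Y$.

**Step 3: the matrix $M$.** On $Y$, use the inner product $\sum_ku_k^\top u_k'/(1+B_k)$. By (7), $M$ is self-adjoint. Since $T$ preserves each $Y_k$, it is still self-adjoint with $0\preceq T\preceq I$.

The subspace on which $u_k\perp\beta_k$ for all $k$ is invariant under $M$, with eigenvalues $(B-B_k)/S\in[0,1)$. On its orthogonal complement, write $u_k=t_k\beta_k$, keeping only the indices with $B_k>0$. In these coordinates,
$$S^2(Mt)_k=(B-B_k)(S-B_k)t_k+(1+B_k)\sum_{l\ne k}B_lt_l.$$
The entries of this matrix $M$ are nonnegative, and its row sums are
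$$(B-B_k)(S+1)/S^2\le(S^2-1)/S^2<1.$$
Its eigenvalues are therefore less than one. Its quadratic form, multiplied by $S^2$, is
$$\sum_{k<l}B_kB_l\left\{\frac{S-B_k}{1+B_k}t_k^2+2t_kt_l+\frac{S-B_l}{1+B_l}t_l^2\right\}.$$
Each term is nonnegative, because $S-B_k\ge1+B_l$ and $S-B_l\ge1+B_k$. Hence $0\preceq M\preceq I$.

A product of two positive semidefinite contractions has spectrum in $[0,1]$. The spectrum of $\Gamma_0$ therefore lies in $[0,1]$, and it contains $1$. ∎

### A.4 Proof of Theorem 1(b) and Corollary 1

Among all paths in $G-m$ that join nonadjacent neighbors of $m$, choose a shortest one. Label it $1=i_0,i_1,\dots,i_J=2$, where $J\ge2$. The path is induced. If an interior vertex is adjacent to $m$, minimality makes it adjacent to both endpoints, so $J=2$.

The path and $m$ therefore induce either a diamond or a chordless cycle. We may assume that this subgraph is $G$. In both cases, (5) applies.

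The function $\lambda_0$ is continuous on the convex set of admissible $K$, and it equals $1$ at $K=I$. It suffices to show that it is unbounded above, since $\varepsilon\lambda_0$ then takes every value in $[\varepsilon,\infty)$. Below, $x_m,e_0,e_1,\dots$ are independent standard normal variables. We first take the limit in Lemma 1 and then let $L\to\infty$.

**Diamond.** Put
$$x_1=L(x_m+e_0),\qquad x_{i_1}=x_1+x_m+e_1,\qquad x_2=e_2.$$
Then $K_{12}=0$, $b_1=(L^{-1}-1)/3$ and $b_2=0$. For the order $(i_1,1,2,m)$, Lemma 1 gives successively
$$\partial_{i_1}W=0,\qquad\partial_1W=x_2,\qquad\partial_2W=x_1-Lx_m.$$
Thus $W_{2m}=-L$, and the limit of (5) is $1+(L-1)/3$, which is unbounded.

**Cycle.** Choose $s_1,\dots,s_J>0$ with sum one and $s_1>s_J$. Consider a random walk with drift $x_m$:
$$x_1=L(x_m+e_0),\qquad x_{i_j}=x_{i_{j-1}}+s_jx_m+\sqrt{s_j}\,e_j.$$
In the density, the products of $x_m$ with the increments telescope:
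$$x^\top Kx=3x_m^2-2x_m(x_1/L+x_2-x_1)+x_1^2/L^2+\sum_j(x_{i_j}-x_{i_{j-1}})^2/s_j.$$
Hence $K$ is supported on the cycle, with $b_1=(L^{-1}-1)/3$ and $b_2=1/3$.

Apply Lemma 1 with an order that begins $(1,2,m)$. Then $\partial_1W$ is the residual of $x_2$ on $(x_1,x_m,x_{i_1})$, namely $x_2-x_{i_1}-(1-s_1)x_m$. Similarly, $\partial_2W$ is the residual of $x_1$ on $(x_2,x_m,x_{i_{J-1}})$. With $s=1-s_J$, we have
$$\mathrm E[x_1\mid x_2,x_m,x_{i_{J-1}}]=\frac{L^2(x_{i_{J-1}}-sx_m)+sLx_m}{L^2+s}.$$
Consequently,
$$W_{1m}=-(1-s_1),\qquad W_{2m}=\frac{s(L^2-L)}{L^2+s}=1-s_J+O(L^{-1}).$$
The equation $\mathrm E[x_m\partial_mW]=0$ gives
$$W_{mm}=-LW_{1m}-(L+1)W_{2m}=-L(s_1-s_J)+O(1).$$
The limit of (5) is therefore $L(s_1-s_J)/9+O(1)$, which is unbounded. This proves Theorem 1(b).

For Corollary 1, two neighbors of $m$ that are connected in $G-m$ lie on a common cycle. In a block graph they are adjacent, so every vertex is benign. Conversely, a maximal 2-connected subgraph that is not complete contains an induced path $i,m,j$. The vertices $i$ and $j$ remain connected after $m$ is deleted, so $m$ is not benign. ∎

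### A.5 Proof of Theorem 2

**Upper bounds in (a) and (b).** Here $\mathcal L$ is spanned by all the variables of $G_m$, so $DAg\in\mathcal L$ for $g\in V$. Write $DAg=\eta+\alpha\xi$ and $Dg'=\eta'+\alpha'\xi$, with $\eta$ and $\eta'$ linear in $x_N$. Put $\sigma^2=\mathrm E\xi^2$. Since $\xi$ is independent of $x_{-m}$,
$$\mathrm E[\pi(Ag)Qg']=\sigma^2\mathrm E[\pi\eta\eta']+\tfrac12\sigma^4\alpha\alpha'\,\mathrm E\pi.\tag{9}$$

Let $R\ell$ be the $L^2$ projection of $\pi\ell$ onto $\mathcal L$. Then $0\preceq R\preceq\varepsilon I$ and $R\xi=(\mathrm E\pi)\xi$. Also, $R$ preserves the linear forms in $x_N$. Hence (9) equals $\langle g,q(RDg')\rangle$, and $\Gamma=\Pi qRD$ has the same nonzero eigenvalues as $\Gamma_0R$.

If $G_m$ is complete, then $q(\mathcal L)\subseteq V$, so $\Gamma_0=I$. This proves (a).

In case (b), the two terms of (7) and the last term of (6) each define an operator of $L^2$ norm at most one. By (8), $\|I-\Gamma_0\|\le3$. Hence $\rho\le4\varepsilon$.

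**Instability in (b).** There is an induced path $1,m,2$, and we may assume that it is $G$. Put $x_1=x_m+e_1$ and $x_2=x_m+e_2$, with $x_m,e_1,e_2$ independent and standard normal. Then $b_1=b_2=1/3$.

For the order $(1,m,2)$, Lemma 1 gives $\partial_1W\to x_2-x_m$ and $DW\to-e_1$. Let $\ell^*=x_1-2x_2$. We can therefore fix weights such that
$$\chi(\ell^*)=1/3,\qquad\mathrm E[\ell^*DW]<0.\tag{10}$$

Let $\omega(x_1,x_2)>0$ be bounded and bounded away from zero. Define a positive definite operator $\Omega$ on $\mathcal L$ by $\mathrm E[\ell\,\Omega\ell']=\mathrm E[\omega\ell\ell']$. Choose a sequence of such $\omega$ for which the reweighted law of $(x_1,x_2)$ converges, with its second moments, to the point mass at $(2,1)$.

Along this sequence, $\Omega$ converges to a positive semidefinite operator whose kernel is spanned by $\ell^*$. The adjugate of the limit is a positive multiple of $\ell\mapsto\mathrm E[\ell^*\ell]\,\ell^*$. By (10), some $\omega$ satisfies $\chi(\Omega^{-1}DW)<0$.

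Take $\pi=1-\delta\omega$ with $\delta>0$ small. This mechanism has rate less than one, and $R=I-\delta\Omega$. The determinant formula for a rank-one update gives
$$\det(I-\Gamma_0R)=\det(\delta\Omega)\left\{1-\chi(DW)+\delta^{-1}\chi(\Omega^{-1}DW)\right\}.$$
This is negative for small $\delta$, so $\Gamma_0R$ has a real eigenvalue greater than one.

**Part (c).** If $m$ is not benign, apply Theorem 1(b). Otherwise some vertex is at distance two from $m$, and we may assume that $G$ is the path $m,1,2$. Let $x_m,x_1,e$ be independent and standard normal, and put
$$x_2=Lx_1+e,\qquad\pi=\varepsilon\,1\{x_1e<0\}.$$
The monomial $g=x_mx_1$ is the only one in $V$ that is odd in $x_m$. By (3), it is an eigenvector. We have $Qg=g$, $Ag=x_m(2x_1-Le)$ and $\langle g,g\rangle=2$. Its eigenvalue is therefore
$$\varepsilon\left(\tfrac12+\tfrac L4\,\mathrm E|x_1e|\right),$$
which takes every value $\lambda\ge1$ as $L$ ranges over $[0,\infty)$. ∎

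### A.6 Proof of Theorem 3

Label the vertices $0,m,1,2$, with $1$ and $2$ nonadjacent. Fix $\mu=(\mu_1,\mu_m,\mu_2)$ with positive entries. Put $y_s=x_s-L\mu_sx_0$ for $s\in\{1,m,2\}$, and define $K$ by
$$x^\top Kx=x_0^2+y^\top K'y,\qquad y^\top K'y=y_1^2+(y_m+y_1)^2+y_2^2.$$
Then $K\succ0$ and $K_{12}=0$.

**Step 1: the limit $L\to\infty$.** Let $\mathrm E_\infty$ refer to a half-normal $x_0$ and an independent $y\sim\mathrm N(0,K'^{-1})$. The true law is this law conditioned on $\{y\ge-L\mu x_0\}$. The indicator $1_L$ of that event increases to one almost surely, so polynomial moments converge.

For polynomials $g,g'$ and $P=\mathrm E_\infty[\,\cdot\mid x_0,y_1,y_2]$, we also have
$$\mathrm E\big[g\,\mathrm E[g'\mid x_{-m}]\big]=\frac1{\mathrm E_\infty1_L}\,\mathrm E_\infty\left[\frac{P(1_Lg)\,P(1_Lg')}{P1_L}\right]\longrightarrow\mathrm E_\infty[g\,Pg'].\tag{11}$$
Here $0/0=0$, and the integrand is dominated by $\{P(g^2)P(g'^2)\}^{1/2}$.

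Let $V'$ be the space of quadratic forms in $y$ with no $y_1y_2$ term. As a basis of $V$, take $x_0^2$, the functions $x_0y_s/L$, and $g/L$ for $g$ in a basis of $V'$. In the coordinates $(x_0,y)$, the operators $X_s=x_s\,\partial/\partial x_s$ are
$$X_s=(L\mu_sx_0+y_s)\partial_{y_s}\quad(s\ne0),\qquad X_0=x_0\partial_{x_0}-Lx_0\,\mu^\top\nabla_y.$$
Moreover, $A=-\sum_s\{X_s^2+(1+X_s\log\tilde p)X_s\}$. For each basis element $e$, both $X_se$ and $Ae/L$ are thus polynomials with convergent coefficients.

The entries of $\mathcal I_3$ are $\sum_s\mathrm E[X_se\,X_se']$. The entries of $\mathcal I_2$ are $\varepsilon\mathrm E[(Ae/L)\,Q(Le')]$, and they vanish for $e'=x_0^2$. By (11), both matrices converge.

The limit of $(X_se)_s$ is $(2x_0^2,0,0,0)$ for $e=x_0^2$. For $e=g/L$, it is $x_0\big(-\mu^\top\nabla_yg,(\mu_s\partial_{y_s}g)_s\big)$. These fields are linearly independent, so the limit of $\mathcal I_3$ is positive definite. They are odd in $y$ for $g\in V'$ and even for the other basis elements. For those other elements, the limit of $Ae/L$ is odd in $y$, whereas $g-Pg$ is even for $g\in V'$.

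It follows that $\Gamma$ converges and that its limit preserves $V'$. Since $\mathrm E_\infty x_0^2=1$, the restriction to $V'$ is $\varepsilon\Pi Q$ for the Gaussian path $1,m,2$, with the norm
$$\|g\|^2=\mathrm E_\infty\Big[\sum_s\mu_s^2(\partial_{y_s}g)^2+(\mu^\top\nabla_yg)^2\Big].$$

**Step 2: the limiting eigenvalue.** For this path, $b_1=-1$ and $b_2=0$. Hence (5) gives $\lambda_0=1-w$, where $w=W_{2m}$ and $W$ minimizes $\|W\|$ over $y_1y_2+V'$.

Since $y_2$ is independent of $(y_1,y_m)$, the squared norm splits into two parts. The $y_2$ components of the derivatives contribute
$$\mu_1^2+\mu_m^2w^2+\mu_2^2W_{22}^2+(\mu_1+\mu_mw+\mu_2W_{22})^2.$$
The minimum over $W_{22}$ is $\mu_1^2+\mu_m^2w^2+(\mu_1+\mu_mw)^2/2$.

Minimize the remaining part over $(W_{11},W_{1m},W_{mm})$. By homogeneity, the result is $\mu_2^2$ times a quadratic polynomial in $w$ that does not depend on $\mu_2$. As $\mu_2\to0$, we obtain
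$$w\to-\frac{\mu_1}{3\mu_m},\qquad\lambda_0\to1+\frac{\mu_1}{3\mu_m}.$$
Choose $\mu_1/\mu_m$ large, then $\mu_2$ small, and then $L$ large. Continuity of the spectral radius completes the proof. ∎

### A.7 Proof of Theorem 4 and Corollary 2

Put $c=(\kappa+1)/(2\sqrt\kappa)$, so that $\Lambda(\kappa)=(1+c)/2$. Inner products are now complex, and conjugate-linear in the first argument. The next lemma follows from the known elliptical shape of the numerical range of a projection (Simoncini and Szyld, 2010). We include a direct proof.

**Lemma 2.** Let $P$ be a linear idempotent on a semi-inner product space. Suppose that $\|Pg\|\le c\|g\|$ for all $g$, where $c\ge1$. Then
$$|\langle g,(I-P)g\rangle|\le\tfrac12(1+c)\|g\|^2.$$

**Proof.** By taking a limit, we may assume $c>1$. Put $g_1=Pg$, $g_2=g-g_1$, $n_j=\|g_j\|^2$, $\langle g_1,g_2\rangle=s+\mathrm it$ and $\delta^2=1-c^{-2}$.

We have $\|g_1\|\le c\|g_1+\zeta g_2\|$ for every $\zeta\in\mathbb C$. Minimizing over $\zeta$ gives $s^2+t^2\le\delta^2n_1n_2$. Therefore
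$$\begin{aligned}
\big|2\langle g,g_2\rangle-\|g\|^2\big|^2&=(n_2-n_1)^2+4t^2\\
&\le(n_1+n_2)^2-4n_1n_2/c^2-4s^2\\
&\le(n_1+n_2)^2-4s^2/\delta^2\\
&=c^2(n_1+n_2+2s)^2-c^2\{\delta(n_1+n_2)+2s/\delta\}^2\\
&\le c^2\|g\|^4.
\end{aligned}$$
The triangle inequality gives the claim. ∎

If $\Gamma u=\lambda u$ with $u\ne0$, then $g=u^\top v$ has $\langle g,g\rangle>0$, and (1) gives
$$\lambda\langle g,g\rangle=\sum_O\mathrm E[\pi_O\,\overline{Ag}\;Q_Og].\tag{12}$$

**Part (a).** Write $h=h(r_0)$ and condition on $x_O$. The Kantorovich inequality gives $(P_Oh)(P_Oh^{-1})\le c^2$. By the Cauchy–Schwarz inequality,
$$P_O(h|P_Og|^2)\le(P_Oh)(P_Oh^{-1})\,P_O(h|g|^2)\le c^2P_O(h|g|^2).$$
Lemma 2, applied with the conditional inner product $P_O(h\bar gg')$, yields
$$|P_O(h\bar g\,Q_Og)|\le\Lambda(\kappa)P_O(h|g|^2).$$
Multiply by $\pi_O(x_O)$, take expectations and sum over $O$. By (12), $|\lambda|\le\varepsilon\Lambda(\kappa)$.

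**Part (b).** Choose $r_1,r_2\in[r_-,r_+]$ with $h(r_2)=\kappa h(r_1)$. Under $p_0$, let $x_1$ take the values $-1,0,1$ with probabilities $t/2,1-t,t/2$. Let $x_2$ be independent and uniform on $\{1,2\}$.

Put $r_0(x)=r_{x_2}$ if $x_1\ne0$, and $r_0(x)=r_3$ otherwise, where
$$\tfrac t2(r_1^{-1}+r_2^{-1})+(1-t)r_3^{-1}=1.$$
Then $a=p_0/r_0$ is a probability distribution. For small $t$, we have $r_3\in[r_-,r_+]$.

Take the family proportional to $p_0(x)\exp\{\theta x_1\phi(x_2)\}$, with true value $0$, $\phi(1)=1$ and $\phi(2)=s$. Let $x_2$ be MCAR. The matrix $\mathcal I_3$ is diagonal by symmetry in $x_1$, and $Q$ annihilates constants. The eigenvalues of $\Gamma$ are therefore $0$ and
$$\varepsilon\,\frac{(1-s)(1-\kappa s)}{2(1+\kappa s^2)}.$$
This equals $0$ at $s=1$ and $\varepsilon\Lambda(\kappa)$ at $s=-\kappa^{-1/2}$. It takes every intermediate value. ∎

**Corollary 2.** For the original NCE, $h(r_0)\in[1/(1+\bar r),1]$, which gives the upper bound. For the examples, apply Theorem 4(b) with $r_+=\bar r$ and $r_-$ small, and then Proposition 1.

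If $h$ is constant, then $\kappa=1$ and $\rho\le\varepsilon<1$. Otherwise $\kappa>1$ on some interval, and Theorem 4(b) gives instability for $\varepsilon\in(1/\Lambda(\kappa),1)$. Finally, $rf''(r)$ is constant exactly for the stated generators. ∎

### A.8 Proof of Theorem 5

Let $H^1(p_0)$ be the space of functions $g$ with $g,\nabla g\in L^2(p_0)$. The next proof uses synchronous coupling of Langevin diffusions, following the method of Khudiakova et al. (2024, Theorem 2.1). Put $\gamma=(\kappa-1)/(2\sqrt\kappa)$, so that $c^2=1+\gamma^2$.

**Lemma 3.** Under the assumptions of Theorem 5(a), $P_O$ maps $H^1(p_0)$ into itself, and
$$\mathrm E|\nabla P_Og|^2\le c^2\,\mathrm E|\nabla g|^2.$$

**Proof.** Fix observed values $x_O$ and $x_O+e$. Run the Langevin diffusions of the two conditional laws from the same point, with the same Brownian motion. Their difference $\Delta_t$ is differentiable and satisfies
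$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\Delta_t|^2=-(0,\Delta_t)^\top H_t\,(e,\Delta_t),$$
where $H_t$ is an average of Hessians of $U$. Since $\|H_t-\frac{\alpha(\kappa+1)}2I\|\le\frac{\alpha(\kappa-1)}2$, the right side is at most
$$-\tfrac\alpha2|\Delta_t|\left\{(\kappa+1)|\Delta_t|-(\kappa-1)\sqrt{|e|^2+|\Delta_t|^2}\right\}.$$
This is negative whenever $|\Delta_t|>\gamma|e|$. Hence $|\Delta_t|\le\gamma|e|$ for all $t$.

Both potentials are strongly convex with Lipschitz gradients, so each diffusion converges in law to its conditional distribution. A weak limit point of the joint laws couples these distributions so that the full vectors are at distance at most $c|e|$.

For real $g\in C_c^\infty$, it follows that $P_Og$ is Lipschitz and
$$|P_Og(x_O+e)-P_Og(x_O)|\le c|e|\,(P_O|\nabla g|)(x_O)+O(|e|^2).$$
Thus $|\nabla P_Og|\le c\,P_O|\nabla g|$ almost everywhere, and Jensen's inequality gives the bound. It extends to $H^1(p_0)$ because $C_c^\infty$ is dense and $P_O$ is an $L^2$ contraction. For complex $g$, treat the real and imaginary parts separately. ∎

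**Part (a).** Under MCAR, integration by parts turns the right side of (12) into $\sum_O\pi_O\langle g,Q_Og\rangle$. By Lemmas 2 and 3, its modulus is at most $\varepsilon\Lambda(\kappa)\langle g,g\rangle$.

**Part (b).** Let $x_1$ and $e$ be independent and standard normal, and put $x_2=\gamma x_1+ce$. The covariance matrix $\Sigma$ has eigenvalues $c(c\pm\gamma)$, whose ratio is $\kappa$. For a unit vector $u$, take
$$\tilde p(x;\theta)=\exp(-x^\top\Sigma^{-1}x/2+\theta u^\top x),\qquad\theta_0=0,$$
and let $x_2$ be MCAR. Since $Q(u^\top x)=u_2(x_2-\gamma x_1)$, we obtain
$$\Gamma=\varepsilon\,u_2(u_2-\gamma u_1).$$
This vanishes at $u=(1,0)$, and its maximum over unit vectors is $\varepsilon(1+c)/2$. Every $\lambda\in[0,\varepsilon\Lambda(\kappa)]$ is therefore attained.

Here $z=\theta-u^\top\Sigma^{-1}x$, and
$$\mathrm E[u^\top\Sigma^{-1}x\mid x_1;\theta']=u_1x_1+\theta'u_2(u_2-\gamma u_1).$$
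If $\hat\varepsilon$ is the sample fraction of incomplete records, it follows that
$$Z_n(\theta\mid\theta')=Z_n(0\mid0)+\theta-(\hat\varepsilon/\varepsilon)\lambda\theta'.$$
For $\lambda=1$, outside an event of vanishing probability, the unique root is
$$\hat\theta=\frac{\sqrt n\,Z_n(0\mid0)}{\sqrt n\,(\hat\varepsilon/\varepsilon-1)}.$$
The numerator has conditional mean zero given the patterns, so it is uncorrelated with the denominator. By the central limit theorem, the pair converges to two independent, centered, nondegenerate normal variables. Their ratio is Cauchy.

**Part (c).** For $k\ge1$, let $\phi(t)=1+k^{-1}\sin kt$. Take $\tilde p=p_0\exp\{\theta x_2\phi(x_1)\}$ with $\theta_0=0$. Let $x_2$ be missing with probability $\pi=\varepsilon(1+\sin kx_1)/2$. Then $Qv=v$ and
$$Av=x_2\{k\sin kx_1+\phi(x_1)+x_1\cos kx_1\}.$$
Hence $\mathcal I_3=\mathrm E[\phi^2+\phi'^2]\le5$, while $\mathcal I_2=\varepsilon k/4+o(k)$. Therefore $\rho\to\infty$ as $k\to\infty$. ∎
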